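\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{prop}{\bf Proposition}
\newtheorem{assum}{\bf Assumption}
\newtheorem{defn}{\bf Definition}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\pr}{pr}
\newcommand{\T}{^{\top}}
\newcommand{\Lie}{\mathcal{L}}

\title{\LARGE \bf When Input-Independent Almost Global Estimation\\ from Intermittent Measurements Requires Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which systems admit an observer that converges for all inputs from one and the same full-measure set of initial conditions, when the inputs are measured continuously and the outputs intermittently. We consider finite-dimensional observers that are defined by continuous maps, start before the first sample, and produce an estimate that does not jump. Convergence includes a weak form of stability. For analytic, accessible, control-affine systems on $SO(3)$ with bounded inputs and full-state samples, we prove that such an observer exists if and only if the Lie algebra of the system is finite-dimensional. On an arbitrary closed manifold, for systems of this type that are also primitive (not locally a cascade), it exists if and only if the Lie algebra is finite-dimensional or the manifold is a homotopy sphere. Finally, we prove that no such observer, of any order, exists for velocity-aided attitude estimation with an unknown constant gyro bias, however small the bias and the sampling period.
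\end{abstract}

\section{Introduction}
Attitude estimators combine a gyroscope, which is read at a high rate, with aiding sensors that are read much less often. On the compact manifold $SO(3)$, no continuous time-invariant error dynamics can be globally asymptotically stable \cite{bhat}. The benchmark for observers without switching logic is therefore almost global asymptotic stability (AGAS), which tolerates an exceptional set of initial conditions of measure zero. It is met by complementary filters \cite{mahony}, by gradient-like observers on Lie groups \cite{lageman} and by velocity-aided observers \cite{hua}. Wang and Tayebi \cite{wt21} obtained it with intermittent velocity and vector measurements, using an attitude estimate that does not jump when a sample arrives. They later treated multi-rate measurements \cite{wt22}. The stability theorems of both papers assume an unbiased gyroscope.

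In \cite{lageman,wt21,wt22} the measured inputs cancel from the error dynamics, so the exceptional set is the same for all inputs. Almost every initial condition is thus safe \emph{whatever the vehicle does afterwards}. This is stronger than the order of quantifiers used in almost global input-to-state stability \cite{angeli}, where the null set may move with the input and the union of these sets may have an interior. It is also what is needed for all solutions to converge when the input is modeled by a differential inclusion. The cancellation comes from a Lie group action. One would like to know whether this symmetry is only a convenience, and in particular whether the guarantee of \cite{wt21} survives a gyro bias.

The closest earlier results concern the cancellation itself. Van Goor and Mahony \cite{vangoor} proved that a controllable system has a synchronous model, that is, a copy with a stationary error, if and only if its Lie algebra is finite-dimensional and complete. Khosravian \textit{et al.} \cite{khosravian} proved that, within a class of observers on a Lie group, an input bias rules out autonomous error dynamics unless the group is Abelian. These results delimit a design method. They leave open whether another observer, with input-dependent error dynamics and any number of auxiliary states, could give the same guarantee.

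In this paper, we show that the guarantee itself can force the symmetry. We allow all finite-dimensional, possibly time-varying observers that are defined by continuous maps (with a Lipschitz flow), start before the first sample, and have an estimate without jumps. Convergence is required to be weakly stable. The systems are analytic and control-affine, with bounded inputs. For accessible systems on $SO(3)$ with full-state samples, the guarantee is attainable exactly when the Lie algebra is finite-dimensional (Theorem~\ref{thm:SO3}). For primitive systems the same holds on every closed manifold other than the homotopy spheres, where it is always attainable (Theorem~\ref{thm:primitive}). The necessity statements hold for any continuous output map. For the problem of \cite{wt21} with an unknown gyro bias, the guarantee is unattainable, even if the observer is initialized from a velocity sample and one vector sample (Theorem~\ref{thm:bias}). The underlying reason is that topology forces an exceptional set to exist. If that set is to stay negligible for all inputs, the observer must transport it along the flow of the system while no measurement is available, and it has only finitely many states with which to do so.

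\section{Preliminaries}
\subsection{Notations and Definitions}
Unless stated otherwise, $M$ is a compact connected real-analytic manifold without boundary, of dimension $n\geq1$, analytically embedded in a Euclidean space. Its Riemannian distance is $d$ and its injectivity radius is $\delta$. The universal covering is $\pr:\tilde M\to M$, with deck group $\Gamma$. Flows on $M$ are lifted to $\tilde M$ without change of notation. The flow of a vector field $X$ is $e^{tX}$, and $\varphi^*X$ is the pullback of $X$ by a diffeomorphism $\varphi$. Smooth vector fields carry the $C^\infty$ topology. For a space $\mathcal K$ of vector fields, let $\mathcal K(x):=\{X(x):X\in\mathcal K\}$. For $a\in\mathbb R^3$, $a^\times$ is the matrix of $b\mapsto a\times b$, and $\mathcal R_a(\theta,r):=\exp(\theta r^\times)$ for $r\in\mathbb S^2$.

We call $M$ \emph{essential} if it cannot be covered by $n$ open sets, each containing only loops that are contractible in $M$. The projective space $\mathbb{RP}^n$ is essential, because the generator of $H^1(\mathbb{RP}^n;\mathbb Z_2)$ vanishes on every such set and has a nonzero $n$-th power. The same cup-product argument applies to products of projective spaces. Hence $SO(3)\cong\mathbb{RP}^3$ and its powers are essential, and their fundamental groups are finite.

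\subsection{Lie Algebras of Vector Fields}
Consider the system
\begin{equation}\label{eqn:plant}
\dot x=f(x,u):=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x\in M,
\end{equation}
with analytic vector fields. Let $\Lie$ be the Lie algebra generated by $f_0,\dots,f_m$, and let $\Lie_0$ be its ideal generated by $f_1,\dots,f_m$, so that $\Lie=\Lie_0+\mathbb Rf_0$. The system is \emph{accessible} if $\Lie(x)=T_xM$ for all $x$. It is \emph{primitive} if, in addition, $\{X\in\Lie:X(x)=0\}$ is a maximal subalgebra for all $x$. This means that no local coordinates split it into a nontrivial cascade. If $\dim\Lie<\infty$, then $\Lie$ consists of the generators of an action of a connected Lie group on $M$ \cite{palais}. This is what we mean by \emph{symmetry}.

We use the following consequence of Cartan's classification, whose real form is proved in \cite{shnider,morimoto}.
\begin{lem}\label{lem:cartan}
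Let \eqref{eqn:plant} be primitive with $\dim\Lie=\infty$, and let $x\in M$. There are formal coordinates at $x$ in $\mathbb K^{n'}\cong\mathbb R^n$, with $\mathbb K=\mathbb R$ or $\mathbb C$, in which the formal completion of $\Lie$ contains one of the following algebras of formal vector fields over $\mathbb K$: all divergence-free fields ($n'\geq2$), all Hamiltonian fields, or all contact fields (for $n'=1$, all fields).
\end{lem}

If $X$ vanishes to order at least $j$ at $x$, its Taylor term of degree $j$ is an intrinsically defined homogeneous polynomial map $T_xM\to T_xM$. As in \cite{singer}, we work with the space $\mathcal P_j(\mathcal K,x)$ of these \emph{leading terms}, for $X$ in a linear space $\mathcal K$.
\begin{lem}\label{lem:leading}
If $\mathcal K'$ has finite codimension in $\mathcal K$, then $\mathcal P_j(\mathcal K',x)=\mathcal P_j(\mathcal K,x)$ for all large $j$.
\end{lem}
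Indeed, fields whose leading terms have distinct degrees and are not leading terms of $\mathcal K'$ are linearly independent modulo $\mathcal K'$.

\subsection{Results from Topology}
The Borsuk--Ulam theorem states that a continuous map $\mathbb S^q\to\mathbb R^q$ identifies two antipodal points. Haefliger's theorem \cite{haefliger} states that a compact simply connected analytic manifold has no analytic foliation of codimension one. We also use three facts on the topological dimension of separable metric spaces \cite{hurewicz,engelking}.
\begin{itemize}
\item[D1)] A subset of $M$ with empty interior has dimension at most $n-1$. For nonempty spaces, $\dim(A\times A')\leq\dim A+\dim A'$.
\item[D2)] If $A$ is compact and $\phi:A\to A'$ is continuous, then $\dim A\leq\dim A'+\sup_{a}\dim\phi^{-1}(a)$.
\item[D3)] If a compact metric space has Hausdorff dimension at most $n-1$, then each of its open covers has an open refinement made of $n$ families of pairwise disjoint sets.
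\end{itemize}

\section{Problem Statement}
An \emph{input} of \eqref{eqn:plant} is a measurable function with values in a closed ball $\mathcal U\subset\mathbb R^m$ of positive radius. It is known at all times. The output $y=h(x)$, with $h$ continuous, is known only at the times $t_1,t_2,\dots$
\begin{assum}\label{assum:times}
There are constants $0<T_m\leq T_M$ such that $0<t_1\leq T_M$ and $T_m\leq t_{k+1}-t_k\leq T_M$ for all $k$.
\end{assum}
This is the sampling model of \cite{wt21}, except that $t_1=0$ is excluded. It is in force throughout. We consider observers
\begin{equation}\label{eqn:observer}
\underbrace{\dot z=F(t,z,u)}_{t\notin\{t_k\}},\quad
\underbrace{z^+=G(t,z,y)}_{t\in\{t_k\}},\quad
\hat x=\hat h(t,z)\in M,
\end{equation}
where $z$ belongs to a smooth manifold $Z$ without boundary. The dimension $q$ of $Z$ is the \emph{order} of the observer.
\begin{defn}
Observer \eqref{eqn:observer} is \emph{admissible} if $F,G,\hat h$ are continuous, $F$ is locally Lipschitz in $z$ (locally uniformly in $t,u$), solutions exist for all forward time, and $\hat x(t)$ is continuous along every solution of \eqref{eqn:plant}--\eqref{eqn:observer} starting at $t=0$.
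\end{defn}
\begin{defn}\label{def:locked}
Fix the sampling times. An initial condition $(x_0,z_0)$ is \emph{locked} under an input $u$ if there are a neighborhood of $(x_0,z_0)$ and a time $t_*$ such that all solutions from this neighborhood with input $u$ satisfy $d(\hat x(t),x(t))<\delta$ for $t\geq t_*$.
\end{defn}
Locking is a weak form of stability. On $SO(3)$ it asks only that the nearby errors eventually avoid a half turn. If the error system is Lyapunov stable, every initial condition whose error converges is locked.
\begin{defn}\label{def:strong}
An admissible observer is \emph{strongly almost global} if, for each sampling sequence, there is a null set $\aleph\subset M\times Z$ such that, \emph{for every input}, each initial condition outside $\aleph$ is locked and gives $d(\hat x(t),x(t))\to0$.
\end{defn}
The \emph{vulnerable set} of $z_0$ is
\[
V(z_0):=\{x_0:(x_0,z_0)\text{ is not locked under some input}\}.
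\]
By Fubini's theorem, an observer is not strongly almost global if $V(z_0)$ has nonempty interior for every $z_0$. Our objective is to determine which systems admit a strongly almost global observer.

\section{Main Results}
\subsection{Observer Design Using Full-State Samples}
In this subsection, $h(x)=x$. Let $L$ bound the covariant derivative of $f(\cdot,u)$ over $M\times\mathcal U$. The flow of \eqref{eqn:plant} over a time $t$, and its inverse, are then $e^{Lt}$-Lipschitz.

Suppose first that $\dim\Lie<\infty$. Let $\mathbf G$ be the associated group, acting on the left, and let $A(u)$ be the element of its Lie algebra that generates $f(\cdot,u)$. Consider the observer on $\mathbf G\times M\times M$ given by
\begin{equation}\label{eqn:lie-observer}
\underbrace{\begin{array}{l}
\dot\Lambda=A(u)\Lambda\\ \dot\eta=0\\ \dot\xi=k_oY(\xi,\eta)
\end{array}}_{t\notin\{t_k\}}\quad
\underbrace{\begin{array}{l}
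\Lambda^+=\Lambda\\ \eta^+=\Lambda^{-1}y\\ \xi^+=\xi
\end{array}}_{t\in\{t_k\}}\qquad \hat x=\Lambda\xi .
\end{equation}
The use of $\Lambda$ to make the target constant is the synchrony construction of \cite{lageman,vangoor}.
\begin{prop}\label{prop:lie}
If $\dim\Lie<\infty$, there are a smooth field $Y$ and a gain $k_o$ for which \eqref{eqn:lie-observer} is strongly almost global. The convergence is exponential, and $\aleph$ depends on the sampling sequence only through $t_1$.
\end{prop}
\begin{proof} See Appendix~\ref{app:design}. \end{proof}

On a sphere, the exceptional states can be reduced to a single point, which one extra copy of the system can transport.
\begin{prop}\label{prop:sphere}
If $M$ is a homotopy sphere, then every system \eqref{eqn:plant} with $h(x)=x$ admits a time-varying strongly almost global observer of order $2n$.
\end{prop}
\begin{proof} See Appendix~\ref{app:design}. \end{proof}

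\subsection{Necessity of Symmetry}
From now on, $h$ is any continuous map. The next result extracts an algebraic property of the system from an arbitrary observer.
\begin{prop}\label{prop:domain}
Suppose that $V(z_0)$ has empty interior for some admissible observer of order $q$, some sampling sequence and some $z_0$. Then there is an open set $\Omega=\inte\overline\Omega\subset\tilde M$ such that
\begin{itemize}
\item[1)] $\pr$ is injective on $\Omega$ and $\pr(\Omega)$ is dense in $M$;
\item[2)] the elements of $\Lie_0$ whose flows preserve $\Omega$ form a subspace of codimension at most $q$.
\end{itemize}
\end{prop}
\begin{proof} See Appendix~\ref{app:domain}. \end{proof}

On $SO(3)$, no accessible system with an infinite-dimensional algebra has such a fundamental domain. This gives the main result.
\begin{thm}\label{thm:SO3}
Let $M$ be essential with finite fundamental group, for instance $M=SO(3)$, and let \eqref{eqn:plant} be accessible.
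\begin{itemize}
\item[1)] If $\dim\Lie=\infty$, then $V(z_0)$ has nonempty interior for every admissible observer, every sampling sequence and every $z_0$.
\item[2)] For $h(x)=x$, a strongly almost global observer exists if and only if $\dim\Lie<\infty$.
\end{itemize}
\end{thm}
\begin{proof} Item 1) is proved in Appendix~\ref{app:SO3}. Item 2) follows from it and Proposition~\ref{prop:lie}. \end{proof}

Proposition~\ref{prop:domain} says nothing when $M$ is simply connected. For primitive systems, a different argument covers every closed manifold.
\begin{thm}\label{thm:primitive}
Let \eqref{eqn:plant} be primitive.
\begin{itemize}
\item[1)] If $\dim\Lie=\infty$ and $M$ is not a homotopy sphere, then $V(z_0)$ has nonempty interior for every admissible observer, every sampling sequence and every $z_0$.
\item[2)] For $h(x)=x$, a strongly almost global observer exists if and only if $\dim\Lie<\infty$ or $M$ is a homotopy sphere.
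\end{itemize}
\end{thm}
\begin{proof} Item 1) is proved in Appendix~\ref{app:primitive}. Item 2) follows from it and Propositions~\ref{prop:lie} and~\ref{prop:sphere}. \end{proof}

\subsection{Velocity-Aided Attitude Estimation with Gyro Bias}
Consider the model of \cite{wt21} with a biased gyroscope,
\begin{equation}\label{eqn:bias}
\dot R=R(\omega_m-b)^\times,\qquad \dot v=g+Ra,\qquad \dot b=0.
\end{equation}
Here $g$ is the gravity vector and $u=(\omega_m,a)\in\mathcal U\subset\mathbb R^6$ collects the gyroscope and accelerometer readings. The state is $x=(R,v,b)\in SO(3)\times\mathbb R^3\times\mathbb B$, where $\mathbb B\subset\mathbb R^3$ is any nonempty open ball. The output is any continuous function of $x$, for example $(R\T v,R\T r)$ for a known $r\in\mathbb S^2$.

Only the attitude has to be estimated. Thus $\hat h$ takes values $\hat R\in SO(3)$, and in Definitions~\ref{def:locked} and~\ref{def:strong} the error is the rotation angle of $R\hat R\T$, with $\delta=\pi$. When $b$ is known, the hybrid observer of \cite{wt21} is strongly almost global under the hypotheses made there, since its error system does not contain $u$.
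\begin{thm}\label{thm:bias}
Consider \eqref{eqn:bias} with an admissible observer of order $q$. Fix a sampling sequence, $z_0$, $R_0$, $v_0$ and $r\in\mathbb S^2$, and let
\[
x(\theta,b):=(\mathcal R_a(\theta,r)R_0,\ \mathcal R_a(\theta,r)v_0,\ b).
\]
For all but at most $q$ values of $b\in\mathbb B$, there is a nonempty open interval of angles $\theta$ for which $x(\theta,b)\in V(z_0)$. Consequently, \eqref{eqn:bias} has no strongly almost global observer. Moreover, if $z_0$ is chosen as any function of $R\T v$ and $R\T r$ at time zero, the vulnerable initial states do not form a null set.
\end{thm}
\begin{proof} See Appendix~\ref{app:bias}. \end{proof}

\begin{rem}
In Theorems~\ref{thm:SO3}--\ref{thm:bias}, both $T_M$ and $\mathcal U$ can be arbitrarily small. The proofs use only inputs that coincide with a prescribed one after an arbitrarily short time. Hence neither fast sampling nor later excitation removes the obstruction.
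\end{rem}
\begin{rem}
The input that prevents locking depends on the initial state, and almost global convergence for each input separately remains possible. For instance, write a system on $SO(3)$ as $\dot R=R\varpi(R,u)^\times$, with $y=R$. Run the predictor $\dot\eta=\eta\varpi(\eta,u)^\times$, $\eta^+=y$, and feed $\eta$ and $\varpi(\eta,u)$ to the bias-free complementary filter of \cite{mahony}. After $t_1$ the error is autonomous and AGAS, so the exceptional set is null for each input. If $t_1=0$ were allowed, this set would not depend on the input, so $t_1>0$ is needed in Theorem~\ref{thm:SO3}. Our results also do not cover observers with discontinuous switching logic, which can converge globally \cite{wt22}.
\end{rem}

\section{Examples}
The kinematics $\dot R=R\omega^\times-\omega_e^\times R$ relative to a rotating frame, with $\omega$ and $\omega_e$ measured, have a Lie algebra of dimension six, and Proposition~\ref{prop:lie} applies. In contrast, consider
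\begin{equation}\label{eqn:example}
\dot R=R(\omega+\varepsilon\beta_3e_3)^\times,\qquad \beta:=R\T r,
\end{equation}
with input $\omega$, a \emph{known} constant $\varepsilon$, and the standard basis $e_1,e_2,e_3$. The vector $\beta\in\mathbb S^2$ obeys $\dot\beta=\beta\times(\omega+\varepsilon\beta_3e_3)$, which has the Hamiltonian $\omega\T\beta+\varepsilon\beta_3^2/2$. Repeated Poisson brackets of $\beta_3^2/2$ with $\beta_1$ give $\pm\beta_3^{2k}\beta_1$ for every $k$. Thus $\dim\Lie=\infty$ whenever $\varepsilon\neq0$. By Theorem~\ref{thm:SO3}, \eqref{eqn:example} with samples of $R$ has a strongly almost global observer exactly when $\varepsilon=0$. By Proposition~\ref{prop:sphere}, the $\beta$-system with samples of $\beta$ has one for every $\varepsilon$. So essentiality cannot be omitted from Theorem~\ref{thm:SO3}.

Next, take two independent copies of $\dot\theta=u_1+u_2\sin\theta+u_3\sin2\theta$. They form an accessible system with $\dim\Lie=\infty$ on the torus, which is essential. Two copies of the observer of Proposition~\ref{prop:sphere} are strongly almost global for it. Hence one cannot omit the finiteness of the fundamental group from Theorem~\ref{thm:SO3}, or primitivity from Theorem~\ref{thm:primitive}.

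\section{Conclusion}
We studied almost global estimation from intermittent measurements with an exceptional set that is common to all inputs. For admissible observers started before the first sample, this guarantee is equivalent to a finite-dimensional symmetry for analytic accessible systems on $SO(3)$ with full-state samples. For primitive systems on closed manifolds, the homotopy spheres are the only exceptions. The same guarantee cannot be extended to velocity-aided attitude estimation with gyro bias. There, a finite-dimensional design must accept a discontinuity or an exceptional set that moves with the input. A characterization for imprimitive systems on general manifolds remains open.

\appendix

\subsection{Proofs of Propositions \ref{prop:lie} and \ref{prop:sphere}}\label{app:design}
\emph{Proposition \ref{prop:lie}.} Fix $0<\varrho<\delta/2$. We construct a smooth $Y(\xi,\eta)\in T_\xi M$ and $c>0$ such that
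\begin{equation}\label{eqn:Y}
\begin{aligned}
\dv_\xi Y&\geq c&&\text{if }d(\xi,\eta)\geq\varrho,\\
\langle Y,\exp_\xi^{-1}\eta\rangle&\geq c\,d(\xi,\eta)^2&&\text{if }d(\xi,\eta)\leq\varrho.
\end{aligned}
\end{equation}
For a fixed $\eta_0$, solve $\Delta\psi=1$ on the connected domain $\{d(\cdot,\eta_0)\geq\varrho\}$, with constant outward normal derivative equal to its volume divided by its boundary area. Extend $\nabla\psi$ smoothly to $M$. For $\eta=\eta_0$, this field has positive divergence where $d(\xi,\eta)\geq\varrho$, and positive inner product with $\exp_\xi^{-1}\eta$ where $d(\xi,\eta)=\varrho$.

Both properties persist for $\eta$ near $\eta_0$ and are preserved by convex combinations. A partition of unity in $\eta$ therefore gives a field that has them for all $\eta$. By compactness, the second holds on a shell $\varrho-\epsilon\leq d\leq\varrho$. Interpolating strictly inside this shell to the field $\exp_\xi^{-1}\eta$, which is used for $d\leq\varrho-\epsilon$, gives \eqref{eqn:Y}.

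Along solutions, $e:=\Lambda^{-1}x$ is constant, and $\eta=e$ after $t_1$. By \eqref{eqn:Y}, once $d(\xi,e)<\varrho$, this distance decays at rate $k_oc$. The points that never enter this ball form a compact set whose volume is multiplied by at least $e^{k_oct}$ under the flow. As in the density method of \cite{rantzer,vasconcelos}, this set is null because $M$ has finite volume.

Let $\aleph$ consist of the initial conditions for which $\xi(t_1)$ lies in that set. It is closed and depends neither on $u$ nor on $t_2,t_3,\dots$ It is null because $\xi(0)\mapsto\xi(t_1)$ is a diffeomorphism. Since $\Lambda(t)\Lambda(0)^{-1}$ is the flow of \eqref{eqn:plant}, outside $\aleph$ one has $d(\hat x,x)\leq Ce^{(L-k_oc)t}$, with $C$ locally uniform. It suffices to take $k_o>L/c$.

\emph{Proposition \ref{prop:sphere}.} A punctured homotopy sphere is contractible. The bundle $(\chi,\eta)\mapsto\chi$ of pairs of distinct points therefore has contractible fibers, and it deforms onto a section \cite{dold}. This gives continuous maps $\iota:M\to M$ and $H(\chi,\eta,\lambda)\in M$, for $\chi\neq\eta$ and $\lambda\in[0,1]$, with $H(\chi,\eta,0)=\iota(\chi)$ and $H(\chi,\eta,1)=\eta$. Take
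\begin{gather*}
\dot\chi=f(\chi,u),\quad\dot\eta=f(\eta,u),\quad\chi^+=\chi,\quad\eta^+=y,\\
\hat x=H(\chi,\eta,\lambda),\quad \lambda=\operatorname{sat}_{[0,1]}\big((t-T_M)e^{Lt}d(\chi,\eta)-1\big),
\end{gather*}
with $\hat x=\iota(\chi)$ when $\chi=\eta$. This output map is continuous, since $\lambda=0$ near the diagonal. The estimate does not jump, since $\lambda=0$ at $t_1$ and $\eta=x$ afterwards. Finally, $e^{Lt}d(\chi,x)\geq d(\chi(0),x(0))$. Outside the null set $\{\chi(0)=x(0)\}$, one thus has $\hat x=x$ after a locally uniform finite time.

\subsection{Labels and Input Variations}\label{app:tools}
The remaining proofs share the following setting, which also applies to \eqref{eqn:bias}. Fix an admissible observer, a sampling sequence and $z_0$, and write $V=V(z_0)$. Fix $T\in(0,t_1)$ and an input on $[T,\infty)$. Let $\mathcal X$ be the set of inputs on $[0,T]$, each continued by this tail. With the $L^1$ metric, $\mathcal X$ is complete and connected.

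For $u\in\mathcal X$, let $\Phi_u$ be the flow of the system over $[0,T]$, and let $\zeta(u):=z(T)$. Both depend continuously on $u$. Since no sample has arrived, $\zeta(u)$ does not depend on $x_0$. Let $B\subset M\times Z$ be the closed set of states at time $T$ that are not locked under the tail, and let $B_z:=\{x:(x,z)\in B\}$. The joint flow over $[0,T]$ is a homeomorphism onto an open set, so
\begin{equation}\label{eqn:B}
(x_0,z_0)\text{ is locked under }u\iff\Phi_u(x_0)\notin B_{\zeta(u)}.
\end{equation}

By admissibility, $\hat x(t)$ is jointly continuous in $(t,x_0,u)$. Fix a lift of $\hat x(0)$ to $\tilde M$. Given $\tilde x_0\in\tilde M$, lift the paths $x(t)$ and $\hat x(t)$ to $\tilde x(t)$ and $\tilde e(t)$. Distinct lifts of a point are at least $2\delta$ apart. For a locked pair $(\tilde x_0,u)$, there is therefore a unique $\sigma(\tilde x_0,u)\in\Gamma$, the \emph{label}, such that $d(\tilde x(t),\sigma\tilde e(t))<\delta$ for all large $t$. For \eqref{eqn:bias}, only the attitudes are lifted and compared. The label has the following properties.
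\begin{itemize}
\item[L1)] The locked pairs form an open set on which $\sigma$ is locally constant, and $\sigma(\gamma\tilde x_0,u)=\gamma\sigma(\tilde x_0,u)$.
\item[L2)] If $\pr(\tilde x_0)\notin V$, then $\sigma(\tilde x_0,u)$ does not depend on $u$.
\item[L3)] Locking and the label are determined by $\tilde x(T)$, $\zeta(u)$ and $\tilde e(T)$.
\end{itemize}
Indeed, L1) holds because $t_*$ is locally uniform outside $B$ and the lifts at time $t_*$ vary continuously. Property L2) follows from L1) and the connectedness of $\mathcal X$, and L3) from the uniqueness of solutions.

A \emph{word} of length $\tau>0$ is a piecewise constant function $w:[0,\tau]\to\inte\mathcal U$. Let $\Phi^w_t$ be its flow, and set
\[
\mathcal E(w):=\operatorname{span}\{(\Phi_t^w)^*f_j:0\leq t\leq\tau,\ 1\leq j\leq m\}.
\]
For bounded measurable $\nu_i$ and small $s$, the function $u_s=w+\sum_is_i\nu_i$ is an input, and in local coordinates
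\begin{equation}\label{eqn:variation}
\begin{aligned}
(\Phi^w_\tau)^{-1}\circ\Phi_\tau^{u_s}&=\mathrm{id}+\textstyle\sum_is_iX_i+O(\|s\|^2),\\
X_i&=\textstyle\int_0^\tau\sum_j\nu_{ij}(t)(\Phi_t^w)^*f_j\,dt .
\end{aligned}
\end{equation}
Using narrow pulses, the $X_i$ can be made arbitrarily close to any prescribed elements of $\mathcal E(w)$. The next lemma is a form of the maximal-rank argument of accessibility theory \cite{sussmann}.
\begin{lem}\label{lem:saturation}
Let $\mathfrak s$ be a closed linear space of smooth vector fields. Suppose that the dimension of $(\mathcal E(w)+\mathfrak s)/\mathfrak s$ is bounded over the words of length less than $\epsilon$. Then each such word has an extension $w$, of length $\tau<\epsilon$, with $(\Phi^w_\tau)^*\Lie_0\subset\mathcal E(w)+\mathfrak s$.
\end{lem}
\begin{proof}
Choose an extension $w$ that maximizes the dimension. The space $\mathcal E(w)+\mathfrak s$ is closed, being a finite-dimensional extension of $\mathfrak s$. Let $F_i=f(\cdot,c_i)$ with $c_i\in\inte\mathcal U$. By maximality, this space contains $(\Phi^w_\tau)^*(e^{s_1F_1})^*\cdots(e^{s_lF_l})^*f_j$ for all small $s_i\geq0$ and $j\geq1$. Differentiating at $s=0$ shows that it contains $(\Phi_\tau^w)^*[F_1,[\dots,[F_l,f_j]\dots]]$. These brackets span $\Lie_0$.
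\end{proof}

\subsection{Proof of Proposition \ref{prop:domain}}\label{app:domain}
For $u\in\mathcal X$, let $W_u\subset\tilde M$ be the set of locked points whose label is the identity. By L1), $W_u$ is open, its deck translates are pairwise disjoint, and its projection contains the dense set $M\setminus V$. By L2), $W_u\setminus\pr^{-1}(V)$ does not depend on $u$. This set is dense in $W_u$, so $\Omega_0:=\inte\overline{W_u}$ does not depend on $u$ either, and it satisfies item 1). By L3),
\begin{equation}\label{eqn:rigid}
\Phi_u(\Omega_0)=\Phi_{u'}(\Omega_0)
\end{equation}
whenever $u$ and $u'$ give the same $\zeta$ and the same $\tilde e(T)$.

Let $\mathfrak s$ be the set of smooth fields on $M$ whose flows preserve $\overline{\Omega_0}$, or equivalently $\Omega_0$. It is closed, and it is a linear space by the Trotter product formula. It is also stable under multiplication by smooth functions, since the product moves points along the same integral curves.

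We claim that $\dim(\mathcal E(w)+\mathfrak s)/\mathfrak s\leq q$ for every word of length at most $T$. Otherwise, extend $w$ to length $T$ and choose $\nu_0,\dots,\nu_q$ such that the fields $X_0,\dots,X_q$ in \eqref{eqn:variation} are independent modulo $\mathfrak s$. This is possible because $\mathfrak s$ is closed. For small $\rho$, the map $s\mapsto\zeta(u_s)$ sends the sphere $\|s\|=\rho$ of $\mathbb R^{q+1}$ into one chart of $Z$. The Borsuk--Ulam theorem gives $s$ on this sphere with $\zeta(u_s)=\zeta(u_{-s})$. The two lifts $\tilde e(T)$ are close and have the same projection, so they coincide. By \eqref{eqn:rigid}, the map
\[
\Phi_{u_{-s}}^{-1}\circ\Phi_{u_s}=\mathrm{id}+2\textstyle\sum_is_iX_i+O(\rho^2)
\]
preserves $\overline{\Omega_0}$. Let $\rho\to0$ along a sequence for which $s/\rho$ tends to a unit vector $\bar s$. By the convergence of Euler's method, the $\lfloor t/(2\rho)\rfloor$-th iterates of these maps tend to $e^{tX}$ for every $t\in\mathbb R$, where $X=\sum_i\bar s_iX_i$. Hence $X\in\mathfrak s$, which contradicts independence.

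Lemma~\ref{lem:saturation} now gives a word with $(\Phi_\tau^w)^*\Lie_0\subset\mathcal E(w)+\mathfrak s$. The set $\Omega:=\Phi_\tau^w(\Omega_0)$ satisfies both items.

\subsection{Proof of Theorem \ref{thm:SO3}}\label{app:SO3}
Suppose that $\dim\Lie=\infty$ and that $V$ has empty interior. Take $\Omega$ from Proposition~\ref{prop:domain}, and let $\mathfrak s$ now be the space of smooth fields whose flows preserve $\Omega$. We show that $M$ is not essential.

\emph{Step 1: an invariant algebra.} Let $\bar\Lie$ be the Lie algebra of analytic fields in the closure of $\Lie$. Let $X,Y\in\bar\Lie$, and let $\ell$ be a continuous linear functional vanishing on $\Lie$. The function $t\mapsto\ell((e^{tY})^*X)$ is analytic, and all its derivatives vanish at zero. By the Hahn--Banach theorem, $(e^{tY})^*X\in\bar\Lie$. Thus $\bar\Lie$ is invariant under the group $\mathcal G$ generated by its flows.

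By accessibility, $\mathcal G$ is transitive. More precisely, if $X_1,\dots,X_n\in\Lie$ form a basis at $x$, then
\begin{equation}\label{eqn:chart}
s\mapsto\varphi_s(x),\qquad\varphi_s:=e^{s_1X_1}\circ\dots\circ e^{s_nX_n}\in\mathcal G,
\end{equation}
parametrizes a neighborhood of $x$ analytically. The space $\Lie+\mathfrak s$ is a finite-dimensional extension of $\mathfrak s$, so it is closed and contains $\bar\Lie$. Hence $\mathfrak h:=\bar\Lie\cap\mathfrak s$ has finite codimension in $\bar\Lie$.

\emph{Step 2: a nonzero distribution.} Write $\mathcal P_j=\mathcal P_j(\bar\Lie,x)$. Bracketing with a field whose value at $x$ is $v$ shows that $\partial_v\mathcal P_j\subset\mathcal P_{j-1}$. Since $\bar\Lie$ is infinite-dimensional and analytic, $\mathcal P_j\neq0$ for infinitely many $j$, and hence for all $j$. By Euler's identity, the subspaces of $T_xM$ spanned by the values of the elements of $\mathcal P_j$ are nonincreasing in $j$. They therefore stabilize at a subspace $D_x\neq0$. The family $D$ is $\mathcal G$-invariant, so by \eqref{eqn:chart} it is an analytic distribution.

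\emph{Step 3: hypersurfaces.} Call an analytic hypersurface, not necessarily closed, \emph{rigid} if the elements of $\bar\Lie$ tangent to it have finite codimension. We claim that $D$ is tangent to every rigid hypersurface. Let $\Xi_x$ be the set of hyperplanes of $T_xM$ that are tangent to a rigid hypersurface and do not contain $D_x$.

Let $\ker\alpha\in\Xi_x$. Use coordinates in which the hypersurface is linear. By Lemma~\ref{lem:leading}, there is $k\geq1$ such that $\alpha\circ P$ vanishes on $\ker\alpha$ for all $P\in\mathcal P_j$ and $j\geq k$. Applying this to the derivatives of $P$ of order at most $j-k$ gives
\begin{equation}\label{eqn:divisible}
\alpha\circ P=\alpha^{j-k+1}p,\qquad\deg p\leq k-1 .
\end{equation}

Suppose that $\Xi_x$ has more than $n$ elements. After scaling, there is a relation $\alpha_1+\dots+\alpha_l=0$ among pairwise nonproportional covectors with kernels in $\Xi_x$. Take a common $k$ for them. For $i\geq2$, choose $v_i$ with $\alpha_i(v_i)=0$ and $\alpha_1(v_i)=1$. By \eqref{eqn:divisible}, $\partial_{v_i}^k$ annihilates $\alpha_i\circ P$. Hence $\prod_{i\geq2}\partial_{v_i}^k$ annihilates $\alpha_1\circ P$.

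On the other hand, each $\partial_{v_i}$ lowers a positive order of vanishing along $\ker\alpha_1$ by exactly one. For $j-k+1\geq(l-1)k$, this forces $\alpha_1\circ P=0$ for all $P\in\mathcal P_j$. Then $D_x\subset\ker\alpha_1$, a contradiction. So $\Xi_x$ is finite.

The family $\Xi$ is $\mathcal G$-invariant. By \eqref{eqn:chart}, it consists locally of finitely many pointwise distinct analytic hyperplane fields. Each of them has an integral hypersurface through every point. Indeed, the tangent planes of the defining rigid hypersurface remain in $\Xi$ nearby, and by continuity they follow one branch. If $\Xi$ were nonempty, a branch would thus define an analytic foliation of codimension one on the compact simply connected manifold $\tilde M$. Haefliger's theorem excludes this, which proves the claim.

\emph{Step 4: $\Omega$ is invariant along $D$.} Let $\Sigma$ be the proper analytic subset of $M$ where $\dim\mathfrak h(x)$ is not maximal. Near a point $x\notin\Sigma$, the elements of $\mathfrak h$ are sections of a distribution of constant rank, so their leading terms at $x$ take values in $\mathfrak h(x)$. By Lemma~\ref{lem:leading},
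\begin{equation}\label{eqn:Dh}
D_x\subset\mathfrak h(x),\qquad x\notin\Sigma.
\end{equation}
Take a finite analytic stratification of $\Sigma$ \cite{bierstone}, and let $\Sigma'$ be the union of the strata of dimension at most $n-2$. Near each point of $\Sigma\setminus\Sigma'$, the set $\Sigma$ is an analytic hypersurface. The flows of $\mathfrak h$ preserve $\mathfrak h$, and hence $\Sigma$, so this hypersurface is rigid. By Step~3, $D$ is tangent to it.

Let $Y$ be a smooth field tangent to $D$. The integral curves of $Y$ that meet $\Sigma'$ fill a null set. Any other integral curve that starts outside $\Sigma$ stays outside $\Sigma$, by tangency. Along a compact arc of such a curve, $Y=\kappa Y$ for a smooth cutoff $\kappa$ supported outside $\Sigma$. By \eqref{eqn:Dh}, $\kappa Y$ is a combination of elements of $\mathfrak h$ with smooth coefficients, so $\kappa Y\in\mathfrak s$. Thus the flow of $Y$ keeps almost every point of $\Omega$ in $\Omega$. By continuity it preserves $\overline\Omega$, and hence $\Omega$.

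Consequently, $W:=\pr(\Omega)$ is a nonempty open set that is invariant under all fields tangent to $D$. Its loops lift to loops in $\Omega$, so they are contractible in $M$. Both properties also hold for $\varphi(W)$, $\varphi\in\mathcal G$.

\emph{Step 5: a cover by $n$ sets.} Let $K(x)$ be the closure of the orbit of $x$ under the flows of the fields tangent to $D$. Then $K(\varphi(x))=\varphi(K(x))$ for $\varphi\in\mathcal G$. By compactness, some $K(x)$ is a minimal closed invariant set, and by transitivity all are. Thus $x'\in K(x)$ implies $K(x')=K(x)$. Since $M\setminus\varphi(W)$ is closed and invariant, $x\in\varphi(W)$ implies $K(x)\subset\varphi(W)$.

Give $Q:=\{K(x):x\in M\}$ the Hausdorff metric. By \eqref{eqn:chart}, the map $K:M\to Q$ is locally Lipschitz. Near each point, it is constant along the integral curves of a nonvanishing field, because $D\neq0$. Hence $Q$ is compact and is covered by finitely many Lipschitz images of $(n-1)$-dimensional discs.

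The open sets $\{K\in Q:K\subset\varphi(W)\}$ cover $Q$. Refine this cover as in D3), and take the preimage in $M$ of the union of each of the $n$ families. This gives $n$ open sets that cover $M$. By disjointness, a loop in any one of them lies in a single $\varphi(W)$, and so is contractible in $M$. Hence $M$ is not essential, a contradiction.

\subsection{Proof of Theorem \ref{thm:primitive}}\label{app:primitive}
Let $N=q+1$. Call $\mathbf y=(y_1,\dots,y_N)\in M^N$ \emph{free} if the evaluation map $\Lie_0\to\bigoplus_iT_{y_i}M$ is onto. Free tuples form an open set.

\emph{Step 1: each $B_{\zeta(u)}$ is infinite.} Since $M$ is not a homotopy sphere, the Hurewicz and Whitehead theorems give a map $\alpha:\mathbb S^k\to M$, with $1\leq k<n$, that is not null-homotopic. If $B_{\zeta(u)}$ were finite, we could perturb $\alpha$ to avoid $\Phi_u^{-1}(B_{\zeta(u)})$. Consider the solutions with $x_0=\alpha(\theta)$. By \eqref{eqn:B} and compactness, at some time $t$ the maps $\theta\mapsto x(t)$ and $\theta\mapsto\hat x(t)$ are everywhere less than $\delta$ apart, so they are homotopic. Letting $t$ decrease to zero deforms the first into $\alpha$ and the second into a constant, a contradiction.

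\emph{Step 2: every infinite set contains a free tuple.} We first show that a subspace $\mathcal K\subset\Lie$ of finite codimension spans $T_xM$ at all but finitely many points. Fix $x$, and take $k$ such that Lemma~\ref{lem:leading} holds for $\mathcal K\subset\Lie$ and all $j\geq k$. Subtracting leading terms successively shows that every element of the formal completion of $\Lie$ that vanishes to order $k$ agrees, to any prescribed order, with an element of $\mathcal K$.

In each algebra of Lemma~\ref{lem:cartan}, a polynomial $H$ determines polynomial fields. These are the fields $\partial_jH\,\partial_i-\partial_iH\,\partial_j$, or the Hamiltonian field of $H$, or its contact field. Their values at a point depend linearly on the $1$-jet of $H$, and they span $\mathbb K^{n'}$ as this jet varies. Take $H=x_i^{k+1}$ and $H=x_i^{k+1}x_j$ for all $i,j$, together with their imaginary multiples if $\mathbb K=\mathbb C$. This gives finitely many polynomial fields that vanish to order $k$ at the origin and span $\mathbb R^n$ at every other point.

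By the {\L}ojasiewicz inequality \cite{bierstone}, the sum of the squares of their $n\times n$ minors is at least $c\|x\|^\mu$ near the origin, for some $c>0$ and some integer $\mu$. Any smooth fields with the same $\mu$-jets therefore span on a punctured neighborhood. Truncating the formal coordinates at a high order, we find such fields in $\mathcal K$. So every point of $M$ has a punctured neighborhood on which $\mathcal K$ spans, and compactness gives the assertion.

Now choose $y_1,y_2,\dots$ successively in the given infinite set, so that the elements of $\Lie_0$ vanishing at $y_1,\dots,y_{i-1}$ span $T_{y_i}M$. The resulting tuple is free.

\emph{Step 3: a family of inputs.} Write the set of free tuples as a countable union of compact sets $\mathcal C$. The sets
\[
\mathcal X_{\mathcal C}:=\{u\in\mathcal X:(B_{\zeta(u)})^N\cap\mathcal C\neq\emptyset\}
\]
are closed, and they cover $\mathcal X$ by Steps 1 and 2. By Baire's theorem, one of them has an interior point $\bar u$. Choose $\epsilon\in(0,T)$ so small that every input equal to $\bar u$ on $[0,T-\epsilon]$ lies in $\mathcal X_{\mathcal C}$, and that tuples starting in $\mathcal C$ remain free for a time $\epsilon$ under the reversed system $\dot x=-f(x,u)$.

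For the reversed system, let $S(w)$ be the set of tuples at which the evaluation of $\mathcal E(w)$ is not onto. We seek a word with $S(w)\cap\mathcal C=\emptyset$, which is a universal nonsingular control in the sense of \cite{sontag}. Each $S(w)$ is the common zero set of analytic Gram determinants, and it cannot grow when $w$ is extended. The ring of analytic functions on the compact manifold $M^N$ is Noetherian \cite{frisch}. Hence some word $w$ of length $\tau<\epsilon$ has $S(w)$ minimal among all words of length less than $\epsilon$. If $\mathbf y\in S(w)\cap\mathcal C$, apply Lemma~\ref{lem:saturation} with $\mathfrak s$ the space of fields vanishing at $y_1,\dots,y_N$. It gives an extension $w'$ with $\mathbf y\notin S(w')$, contradicting minimality.

By \eqref{eqn:variation} and the compactness of $\mathcal C$, there are variations $\nu_1,\dots,\nu_l$ for which the reversed endpoint map has a surjective derivative in $s$ at $s=0$, for every $\mathbf y\in\mathcal C$. Let $u_s(t)=(w+\sum_is_i\nu_i)(T-t)$ on $[T-\tau,T]$, and let $u_s=\bar u$ before. On a small closed ball $\Theta\subset\mathbb R^l$ about the origin, one has $u_s\in\mathcal X_{\mathcal C}$, and
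\[
\Psi_{\mathbf y}(s):=\big(\Phi_{u_s}^{-1}(y_1),\dots,\Phi_{u_s}^{-1}(y_N)\big)
\]
is a submersion for every $\mathbf y\in\mathcal C$.

\emph{Step 4: a dimension count.} Suppose that $V$ has empty interior. By D1), $\dim V^N\leq N(n-1)$. Consider a nonempty fiber $\Theta_z:=\{s\in\Theta:\zeta(u_s)=z\}$, and choose $\mathbf y\in(B_z)^N\cap\mathcal C$. By \eqref{eqn:B}, $\Psi_{\mathbf y}$ maps $\Theta_z$ into $V^N$. Its fibers have dimension at most $l-nN$, so D2) gives $\dim\Theta_z\leq l-N$. Applying D2) to $s\mapsto\zeta(u_s)$ yields
\[
l=\dim\Theta\leq q+l-N=l-1,
\]
a contradiction.

\subsection{Proof of Theorem \ref{thm:bias}}\label{app:bias}
We begin with a bracket computation of the kind used in ensemble control \cite{li}. For a polynomial map $\alpha:\mathbb R^3\to\mathbb R^3$, define the fields $X_\alpha:=(R\alpha(b)^\times,0,0)$ and $Y_\alpha:=(0,R\alpha(b),0)$. Then
\begin{gather*}
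[X_\alpha,X_{\alpha'}]=X_{\alpha\times\alpha'},\qquad[X_\alpha,Y_{\alpha'}]=Y_{\alpha\times\alpha'},\\
[f_0,X_\alpha]=-X_{b\times\alpha}.
\end{gather*}
The input fields are those with constant $\alpha$. For $i\neq j$, one has $e_i\times(b\times e_j)=-(e_i\T b)e_j$. Further cross products give every monomial in $b$ times every basis vector. Hence $\Lie_0$ contains $X_\alpha$ and $Y_\alpha$ for all polynomial $\alpha$. By interpolation, at any finite set of states with distinct biases, $\Lie_0$ takes arbitrary values in the $(R,v)$ directions.

Suppose that there are distinct $b_0,\dots,b_q\in\mathbb B$ for each of which the \emph{safe} angles, those with $x(\theta,b_i)\notin V$, are dense in $\mathbb R$. Lift the attitude of $x(\theta,b_i)$ to the unit quaternions, continuously in $\theta$. By L2), each safe angle has a label in $\Gamma=\{\pm1\}$ that does not depend on $u$. Increasing $\theta$ by $2\pi$ changes the sign of the lift, so both labels occur. The closures of the two classes of safe angles cover $\mathbb R$. Since $\mathbb R$ is connected, they have a common point $\theta_i$.

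Apply Lemma~\ref{lem:saturation} with $\mathfrak s$ the space of fields vanishing at the $q+1$ states $x(\theta_i,b_i)$, and extend the resulting word $w$ to length $T$. By \eqref{eqn:variation}, finitely many variations of $w$ move the $(R,v)$ components of all the endpoints submersively. The implicit function theorem then gives inputs $u_\vartheta\in\mathcal X$ such that
\begin{equation}\label{eqn:same-end}
\Phi_{u_\vartheta}(x(\vartheta_i,b_i))=\Phi_w(x(\theta_i,b_i)),\qquad i=0,\dots,q.
\end{equation}
They depend continuously on $\vartheta\in\mathbb R^{q+1}$ near $(\theta_0,\dots,\theta_q)$, and equal $w$ at that point.

Choose a box close to that point such that, for each $i$, the endpoints of its $i$-th side are safe angles for $b_i$ with opposite labels. The boundary of the box is a centrally symmetric $q$-sphere, which $\vartheta\mapsto\zeta(u_\vartheta)$ maps into one chart of $Z$. By the Borsuk--Ulam theorem, two opposite boundary points $\vartheta,\vartheta'$ satisfy $\zeta(u_\vartheta)=\zeta(u_{\vartheta'})$. For some $i$, the angles $\vartheta_i$ and $\vartheta_i'$ are the two endpoints of the $i$-th side.

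By \eqref{eqn:same-end}, the two corresponding solutions have the same system state and the same observer state at time $T$. Their lifts are close, so they also agree. By L3) their labels are equal, a contradiction. This proves the first assertion.

Finally, the circles $\theta\mapsto x(\theta,b)$ are the orbits of a measure-preserving circle action. By Fubini's theorem, a null set meets almost every such circle in a null subset, and so contains no arc of it. Hence $V(z_0)$ is not null for any $z_0$, and no observer is strongly almost global. The quantities $R\T v$ and $R\T r$ at $x(\theta,b)$ do not depend on $(\theta,b)$. The same argument therefore applies when $z_0$ is a function of them.

\end{document}
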